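\documentclass[11pt,reqno]{amsart}
\usepackage{mathtools,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bO}{\mathrm{O}}
\newcommand{\sO}{\mathrm{O}^{\sim}}
\renewcommand{\algorithmicrequire}{\textbf{Input}:}
\renewcommand{\algorithmicensure}{\textbf{Output}:}

\begin{document}
\title{skew-sparse matrix multiplication with small integer entries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For a prime $p$, a $(p-1)\times(p-1)$ rational matrix is skew-sparse if the corresponding skew polynomial over the $p$-th cyclotomic field has few terms. We ask which of these matrices have small integer entries. Suppose that an integer matrix has squared Frobenius norm at most $Mp^2$, where $M\ge1$, and skew-sparsity at most $p\exp(-180\sqrt{M\log p})$. We prove that fewer than $12M+1$ coefficients of its skew polynomial fail to be algebraic integers, and that the constant $12$ is optimal. As a consequence, any two such matrices can be multiplied deterministically in $\sO(p^2)$ bit operations. For bounded entries and large $p$, this covers skew-sparsity up to $p^{1-o(1)}$. We also give a Monte Carlo algorithm for arbitrary integer matrices whose product has skew-sparsity $t$ and entries bounded by a given $H$. For constant error probability it uses $\sO(H^{2\omega-4}p^2+t^{\omega-1}p)$ operations, where $\omega$ is the exponent of matrix multiplication. Finally, we show that every nonnegative matrix of skew-sparsity at most $(p-1)/6$ is circulant.
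\end{abstract}

\maketitle

\section{introduction}
The cost of most tasks in exact linear algebra is governed by the cost of multiplying matrices. Let $\omega$ be the exponent of matrix multiplication. Strassen \cite{Strassen} showed that $\omega<2.81$, Coppersmith and Winograd \cite{CW} lowered the bound to $2.376$, and a recent preprint \cite{OpenAI} proves $\omega\le 9/4$. Quasi-quadratic algorithms are known only for structured matrices, such as circulant and Toeplitz matrices.

Huang, Ye and Gao \cite{HYG} introduced a further kind of structure. Let $p$ be a prime and $\beta$ a primitive $p$-th root of unity. Every $(p-1)\times(p-1)$ rational matrix corresponds to a skew polynomial over $\Q(\beta)$, whose number of terms is the \emph{skew-sparsity} of the matrix. Building on \cite{CL,GHS}, they multiply two matrices in $\sO(T^{\omega-2}p^2)$ operations, where $T$ is the size of the sumset of the two supports. Their randomized algorithm replaces $T$ by the skew-sparsity $t$ of the product. The sumset can already have size $p-1$ when the factors have about $\sqrt p$ terms.

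More is known when the supports lie in an interval of length $d$. Puchinger and Wachter-Zeh \cite{PW} gave an algorithm of cost $\sO(d^{(\omega+1)/2}p)$. Chen and Ye \cite{CY} proved that the bilinear complexity is $\Omega(d^{\omega-1}p)$, and Ye, Cao and Qiu \cite{YCQ} attained the analogous bound over finite fields. Thus, unless $\omega=2$, no bilinear algorithm is quasi-quadratic on matrices of skew-sparsity $p^{1-o(1)}$.

These results take no account of the entries, whereas the matrices that arise in combinatorial applications usually consist of small integers. In this paper we ask \emph{which matrices with small integer entries are skew-sparse, and how fast they can be multiplied}. For $M\ge1$ put
\begin{equation}\label{eq:tau}
\tau(p,M)\coloneqq p\exp\bigl(-180\sqrt{M\log p}\bigr).
\end{equation}
This is $p^{1-o(1)}$ whenever $M=o(\log p)$. Our results are as follows.
\begin{itemize}
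\item Let $A$ be an integer matrix with squared Frobenius norm at most $Mp^2$ and skew-sparsity at most $\tau(p,M)$. Then fewer than $12M+1$ coefficients of its skew polynomial lie outside $\Z[\beta]$, and the others involve at most $4Mp$ powers of $\beta$ in total (Theorem~\ref{thm:structure}). The constant $12$ is optimal, and the conclusion fails at skew-sparsity $(p+3)/2$.
\item Any two such matrices can be multiplied deterministically in $\sO(p^2)$ bit operations, whatever their sumset (Theorem~\ref{thm:det}).
\item Let $A,B$ be integer matrices whose product has skew-sparsity $t$ and entries bounded by a given $H$. Then $AB$ can be computed with constant error probability in $\sO(H^{2\omega-4}p^2+t^{\omega-1}p)$ operations, and in $\sO(p^2)$ operations if $t\le\tau(p,H^2)$ and $AB\ne0$ (Theorem~\ref{thm:rand}). For $\omega>2$, the first bound improves on $\sO(t^{\omega-2}p^2)$ whenever $H^2p^\epsilon\le t\le p^{1-\epsilon}$.
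\item A nonnegative matrix, in particular a Boolean matrix, of skew-sparsity at most $(p-1)/6$ is circulant (Theorem~\ref{thm:nonneg}).
\end{itemize}
The algorithms use comparisons and rounding, which is how they avoid the bilinear lower bound. The statements involving $\tau(p,M)$ are asymptotic: we have not optimized the constant $180$, and $\tau(p,M)\ge1$ only when $\log p\ge180^2M$.

Our proofs read the coefficients of the skew polynomial as line sums in the plane $\F_p^2$, so the closest earlier work lies in finite geometry. Following R\'edei \cite{Redei}, Kiss and Somlai \cite{KS} studied sets that are equidistributed in all but a few directions. They showed that the line sums of such a set are low-degree polynomials modulo $p$, and Adriaensen, Sz\H{o}nyi and Weiner \cite{ASW} extended this to multisets. Ghidelli, Kiss and Somlai \cite{GKS} used a second-moment argument to exclude, for large $p$, sets with a fixed number $k\ge4$ of exceptional directions. The proof of Theorem~\ref{thm:structure} uses a form of this degree bound and ends with a second-moment argument. The main difficulty is that our polynomials may have degree far above $\sqrt p$, where Weil's bound is trivial. This is the range that matters for multiplication, since below it the termwise product of skew polynomials is already quasi-quadratic.

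%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{preliminaries}
In this section we fix the notation and express skew coefficients through line sums. Throughout, $p$ is an odd prime, $\beta=e^{2\pi\mathrm{i}/p}$, and $\log$ is the natural logarithm. An \emph{operation} is an arithmetic operation, a comparison or a floor in $\Q$, or the choice of a random element of $\F_p$ or $\{0,1\}$. The symbol $\sO$ hides powers of $\log p$. As usual, in upper bounds $\omega$ stands for any number in $[2,3]$ such that $n\times n$ rational matrices can be multiplied in $\bO(n^\omega)$ operations. We use fast polynomial multiplication and multipoint evaluation \cite{GG} without further comment.

\subsection{skew polynomials and matrices}
Fix a primitive root $r$ modulo $p$. For $a\in\F_p^\times$ let $\sigma_a$ be the automorphism of $\Q(\beta)$ with $\sigma_a(\beta)=\beta^a$. We work in the ring $\Q(\beta)[x;\sigma_r]/(x^{p-1}-1)$ and write $x_a$ for $x^i$ when $a=r^i$. Its elements are the sums $f=\sum_{a\in\F_p^\times}c_ax_a$ with $c_a\in\Q(\beta)$, and its product is given by
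\[
(c\,x_a)\ast(c'x_{a'})=c\,\sigma_a(c')\,x_{aa'}.
\]
Such an $f$ acts on $\Q(\beta)$ by $f(y)=\sum_ac_a\sigma_a(y)$.

We index the rows and columns of a $(p-1)\times(p-1)$ matrix by $\F_p^\times$, in the order $1,r,\dots,r^{p-2}$. As in \cite{HYG}, the matrix $A=\varphi(f)$ is defined by
\[
f(\beta^u)=\sum_{w\in\F_p^\times}A(u,w)\beta^w,\qquad u\in\F_p^\times .
\]
The map $\varphi$ is a $\Q$-linear bijection onto $\Q^{(p-1)\times(p-1)}$ \cite[Lemma~1.4]{CL}. Since images are written as rows, $\varphi(g\ast f)=\varphi(f)\varphi(g)$. If $c_a=\sum_{b\in\F_p}n_a(b)\beta^b$ with $n_a(b)\in\Q$, then the relation $\sum_{b}\beta^b=0$ gives
\begin{equation}\label{eq:entries}
A(u,w)=\sum_{a}\bigl(n_a(w-au)-n_a(-au)\bigr).
\end{equation}

\begin{defn}
Let $A=\varphi(\sum_ac_ax_a)$. The $c_a$ are the \emph{skew coefficients} of $A$, the set $\{a:c_a\ne0\}$ is its \emph{support}, and the size of the support is its \emph{skew-sparsity}. We denote by $\kappa(A)$ the number of $a$ with $c_a\notin\Z[\beta]$. A \emph{monomial} is a skew polynomial of the form $\beta^bx_a$.
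\end{defn}

Clearly $\kappa(A)$ is at most the skew-sparsity. We write $\|A\|^2=\sum_{u,w}A(u,w)^2$.

\subsection{line sums}
We extend each matrix $A$ to $\F_p^2$ by setting $A(u,w)=0$ when $uw=0$. For $a,b\in\F_p$ define
\[
N_a(b)\coloneqq\sum_{u\in\F_p}A(u,au+b),\qquad
F_a(b)\coloneqq\frac{N_a(b)-N_0(b)}{p},\qquad
\gamma_a(b)\coloneqq F_a(b)-F_a(0).
\]
Note that $\sum_bF_a(b)=0$.

\begin{lemma}\label{lem:lines}
For every $a\in\F_p^\times$ we have
\[
c_a=\sum_{b\in\F_p}F_a(b)\beta^b=\sum_{b\in\F_p^\times}\gamma_a(b)\beta^b .
\]
In particular, $c_a=0$ if and only if $N_a=N_0$, and $c_a\in\Z[\beta]$ if and only if $\gamma_a$ is integer-valued.
\end{lemma}
\begin{proof}
Let $f=\varphi^{-1}(A)$ and $c_0=0$. Then $f(\beta^u)=\sum_{a\in\F_p}c_a\beta^{au}$ for all $u\in\F_p$. By Fourier inversion,
\begin{equation}\label{eq:inversion}
pc_a=f(1)+\sum_{u\ne0}f(\beta^u)\beta^{-au}=f(1)+\sum_bN_a(b)\beta^b,\qquad a\in\F_p .
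\end{equation}
Subtracting the case $a=0$ gives the formula. The remaining claims hold because $\beta,\dots,\beta^{p-1}$ is a $\Z$-basis of $\Z[\beta]$ and $F_a$ has sum zero.
\end{proof}

\begin{lemma}[{\cite[Section~3.1]{HYG}}]\label{lem:convert}
Both $\varphi$ and $\varphi^{-1}$ can be evaluated in $\sO(p^2)$ operations.
\end{lemma}
Indeed, by \eqref{eq:inversion} both maps reduce to computing $\sum_{u\ne0}y_u\beta^{\pm au}$ for all $a$, given $y_u\in\Q(\beta)$. Writing $a=r^i$ and $u=r^{-j}$ turns this into a cyclic convolution, hence into one product of bivariate polynomials with $\bO(p^2)$ coefficients.

The next lemma bounds the sizes $V_a\coloneqq p^{-1}\sum_bF_a(b)^2$ of the skew coefficients.

\begin{lemma}\label{lem:energy}
If $A$ has skew-sparsity $t$ and $\|A\|^2\le Mp^2$, then $\sum_aV_a\le M/(1-t/p)$.
\end{lemma}
\begin{proof}
Fix $\zeta\in\F_p^\times$ and put
\[
z_a=\sum_bN_a(b)\beta^{\zeta b}=\sum_{u,w}A(u,w)\beta^{\zeta w-a\zeta u},\qquad a\in\F_p.
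\]
Since $A(0,w)=0$, we have $\sum_az_a=0$. Hence
\[
\sum_a(z_a-z_0)=-pz_0,\qquad \sum_a|z_a-z_0|^2=\sum_a|z_a|^2+p|z_0|^2 .
\]
At most $t$ of the differences $z_a-z_0$ are nonzero, so the first identity and the Cauchy--Schwarz inequality give $p^2|z_0|^2\le t\sum_a|z_a-z_0|^2$. The second identity then yields
\[
(1-t/p)\sum_a|z_a-z_0|^2\le\sum_a|z_a|^2 .
\]
Now sum over $\zeta\ne0$. By Parseval's identity on $\F_p$, the left side becomes $(1-t/p)p^4\sum_aV_a$. By Parseval's identity on $\F_p^2$, the right side becomes at most $p^2\|A\|^2\le Mp^4$.
\end{proof}

\subsection{fractional parts of skew coefficients}
Suppose that $A$ is an integer matrix, so that $p\gamma_a(b)\in\Z$. For $a\in\F_p^\times$ and $1\le j\le p-2$ we define, over $\F_p$,
\[
\lambda_j(a)\coloneqq\sum_{u,w}A(u,w)\bigl(w^{p-1-j}-(w-au)^{p-1-j}\bigr),\qquad
P_a(z)\coloneqq\sum_{j=1}^{p-2}\lambda_j(a)z^j .
\]
Part \eqref{it:degree} of the following lemma is a version of the degree bounds in \cite[Proposition~3.1]{KS} and \cite[Theorem~1.7]{ASW}.

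\begin{lemma}\label{lem:poly}
For an integer matrix $A$ the following hold.
\begin{enumerate}[(i)]
\item\label{it:frac} $p\gamma_a(b)\equiv P_a(b)\pmod p$. In particular, exactly $\kappa(A)$ of the $P_a$ are nonzero.
\item\label{it:sums} For $1\le j\le p-2$ and $0\le i\le p-2$, we have in $\F_p$
\begin{equation}\label{eq:powersums}
\sum_{a\in\F_p^\times}\lambda_j(a)a^i=
\begin{cases}
0,& i<j,\\[2pt]
(-1)^j\binom ij\sum_{u,w\in\F_p^\times}A(u,w)u^{-i}w^{i-j},& i\ge j.
\end{cases}
\end{equation}
\item\label{it:degree} If $\kappa(A)>0$ and $d=\max_a\deg P_a$, then $d\ge 1$ and at least $d+1$ of the $P_a$ have degree $d$. In particular, $d<\kappa(A)$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Fermat's little theorem, $N_a(b)\equiv\sum_{u,w}A(u,w)\bigl(1-(w-au-b)^{p-1}\bigr)\pmod p$. The identity $(y-b)^{p-1}=\sum_{j=0}^{p-1}y^{p-1-j}b^j$ over $\F_p$ now gives the congruence in \eqref{it:frac}. Since $\deg P_a<p$, the second claim of \eqref{it:frac} follows from Lemma~\ref{lem:lines}.

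For \eqref{it:sums}, expand
\[
\lambda_j(a)=-\sum_{s=1}^{p-1-j}\binom{p-1-j}{s}(-a)^s\sum_{u,w}A(u,w)u^sw^{p-1-j-s}.
\]
Here $1\le s+i\le2p-4$, so $\sum_{a\ne0}a^{s+i}$ equals $-1$ if $s=p-1-i$ and $0$ otherwise. That value of $s$ occurs exactly when $i\ge j$, and then $\binom{p-1-j}{p-1-i}\equiv(-1)^{i-j}\binom ij\pmod p$. This proves \eqref{eq:powersums}.

Finally, $d\ge1$ because $P_a(0)=0$. The vector $\lambda_d$ is nonzero and its power sums of orders $0,\dots,d-1$ vanish. Since Vandermonde matrices with distinct nodes are invertible, $\lambda_d$ has at least $d+1$ nonzero entries.
\end{proof}

We also need Weil's bound.

\begin{lemma}[\cite{Weil}]\label{lem:weil}
If $P\in\F_p[z]$ has degree $d$ with $1\le d<p$, then $\bigl|\sum_{y\in\F_p}\beta^{P(y)}\bigr|\le(d-1)\sqrt p$.
\end{lemma}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{structure of skew-sparse matrices with small entries}
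Lemmas~\ref{lem:energy} and \ref{lem:poly} produce a polynomial $P_a$ of degree $d$ for which $V_a=\bO(M/d)$. We first show that the values of a polynomial of large degree cannot be so concentrated.

\subsection{exponential sums of large degree}
For $P\in\F_p[z]$ put
\begin{equation}\label{eq:delta}
\delta(P)\coloneqq1-\bigl|\E_y\,\beta^{P(y)}\bigr|^2=2\,\E_{y,y'}\sin^2\frac{\pi(P(y)-P(y'))}{p},
\end{equation}
where $y,y'$ are independent and uniform in $\F_p$. Strong estimates beyond the range of Lemma~\ref{lem:weil} exist for special polynomials, for instance sparse ones \cite{Bourgain}. We need a weak estimate that holds for all polynomials.

As in Mordell's method \cite{Mordell}, the degree enters only through the fact that the first $d$ power sums of a tuple take at most $p^d$ values. We show that if $\delta(P)$ is too small, these power sums carry more than $d\log p$ units of information about a random tuple.

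\begin{lemma}\label{lem:count}
Let $d\ge1$, let $P\in\F_p[z]$ have degree at most $d$, and put $\delta=\delta(P)$. If $2^{28}/p\le\delta\le1/2$, then
\[
64\,\delta d\log p\ge\log^2(p\delta).
\]
\end{lemma}
\begin{proof}
Put
\[
q=p\delta,\qquad\eta=\sqrt{1-\delta},\qquad\rho=q^{-1/4},\qquad m=1+\Bigl\lfloor\frac{\log q}{4\delta}\Bigr\rfloor .
\]
Since $\delta\le1/2$, we have $\eta\ge e^{-\delta}$ and hence $\eta^{m-1}\ge\rho$. Choose $\theta\in\mathbb{C}$ with $|\theta|=1$ such that $h(y)=\theta\beta^{P(y)}$ has mean $\eta$.

Let $\Omega$ be the set of invertible affine maps $s:\F_p\to\F_p$, and let $\E_s$ denote the average over $\Omega$. For $y\in\F_p$ define functions on $\Omega$ by
\[
h_y(s)=h(s(y)),\qquad e_y=h_y-\eta .
\]
Then $\sum_ye_y=0$ and $\E_s|e_y|^2=\delta$. For $y\ne y'$ the pair $(s(y),s(y'))$ is uniform among pairs of distinct elements, so $\E_s[e_y\overline{e_{y'}}]=-\delta/(p-1)$. The Gram matrix of the $e_y$ therefore has norm $\delta p/(p-1)\le2\delta$. Consequently, every $G:\Omega\to\mathbb{C}$ with $|G|=1$ satisfies
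\begin{equation}\label{eq:bessel}
\sum_y\bigl|\E_s[G\overline{e_y}]\bigr|^2\le2\delta,\qquad\sum_y\bigl|\E_s[Ge_y]\bigr|^2\le2\delta .
\end{equation}
In particular, the set $W(G)=\{y:|\E_s[G\overline{e_y}]|\ge\delta\rho/4\}$ has size
\begin{equation}\label{eq:heavy}
|W(G)|\le\frac{32}{\delta\rho^2}=32pq^{-1/2}.
\end{equation}

For $Y=(y_1,\dots,y_m)\in\F_p^m$ let $G_Y=h_{y_1}\cdots h_{y_m}$. For each $s$, the sum $\sum_jP(s(y_j))$ is determined by the power sums $\sum_jy_j^i$ with $1\le i\le d$. Hence there are at most $p^d$ distinct functions $G_Y$.

We claim that for a uniformly random $Y$,
\begin{equation}\label{eq:claim}
\Pr\bigl(y_1\in W(G_Y)\bigr)\ge3/4 .
\end{equation}
Write $G'=h_{y_2}\cdots h_{y_m}$. Since $h_y\overline{e_y}=1-\eta h_y=\delta-\eta e_y$, we have
\begin{equation}\label{eq:split}
\E_s[G_Y\overline{e_{y_1}}]=\delta\,\E_s[G']-\eta\,\E_s[G'e_{y_1}].
\end{equation}
As $y_1$ is independent of $G'$, \eqref{eq:bessel} shows that $\E_s[G'e_{y_1}]$ has mean square at most $2\delta/p$. Its modulus therefore exceeds $\delta\rho/4$ with probability at most $32q^{-1/2}$. For the other term we telescope:
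\[
\E_s[G']-\eta^{m-1}=\sum_{j=2}^m\eta^{m-j}\,\E_s[h_{y_2}\cdots h_{y_{j-1}}e_{y_j}].
\]
Given $y_2,\dots,y_{j-1}$, the $j$-th summand has mean zero and, by \eqref{eq:bessel}, mean square at most $2\delta/p$. The summands are thus orthogonal, and their sum has mean square at most
\[
\frac{2(m-1)\delta}{p}\le\frac{\log q}{2p}\le\frac{\log q}{4q}.
\]
Hence $|\E_s[G']|<\rho/2$ with probability at most $q^{-1/2}\log q$. Outside these two events, \eqref{eq:split} has modulus at least $\delta\rho/4$. Since $(32+\log q)q^{-1/2}\le1/4$ for $q\ge2^{28}$, this proves \eqref{eq:claim}.

By symmetry, \eqref{eq:claim} holds for every coordinate of $Y$. By Markov's inequality, with probability at least $1/2$ the set $W(G_Y)$ contains $y_j$ for at least $m/2$ indices $j$. On the other hand, for a fixed $G$, \eqref{eq:heavy} shows that $W(G)$ contains $y_j$ for at least $m/2$ indices with probability at most
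\[
2^m(32q^{-1/2})^{m/2}=(128q^{-1/2})^{m/2}\le q^{-m/8}.
\]
A union bound over the possible functions $G_Y$ gives $1/2\le p^dq^{-m/8}$. Thus $m\log q\le16d\log p$, and the lemma follows because $m\ge(\log q)/(4\delta)$.
\end{proof}

The lower bound on $\delta$ in Lemma~\ref{lem:count} can be removed by passing to a multiple of $P$.

\begin{proposition}\label{prop:expsum}
Let $\Lambda\ge1$ and let $P\in\F_p[z]$ have degree $d$, where
\[
8\Lambda\le d\le p\exp\bigl(-20\sqrt{\Lambda\log p}\bigr).
\]
Then $\delta(P)\ge\Lambda/d$.
\end{proposition}
\begin{proof}
Suppose that $\delta(P)<\Lambda/d$. Note that $p/d\ge e^{20}>2^{28}$. The average of $\delta(jP)$ over $j\in\F_p$ equals $\Pr(P(y)\ne P(y'))$, which is at least $1-d/p>\Lambda/d$. So there is a least $j\in\{2,\dots,p-1\}$ with $\delta(jP)\ge\Lambda/d$. By \eqref{eq:delta} and the inequality $|\sin(\alpha+\alpha')|\le|\sin\alpha|+|\sin\alpha'|$,
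\[
\sqrt{\delta(jP)}\le\sqrt{\delta((j-1)P)}+\sqrt{\delta(P)}<2\sqrt{\Lambda/d}.
\]
Hence $\delta(jP)<4\Lambda/d\le1/2$ and $p\,\delta(jP)\ge p/d$. Lemma~\ref{lem:count} applied to $jP$ gives
\[
256\Lambda\log p\ge\log^2(p/d)\ge400\Lambda\log p,
\]
a contradiction.
\end{proof}

\subsection{integer matrices}
We first deal with the coefficients that lie in $\Z[\beta]$.

\begin{lemma}\label{lem:split}
Let $A$ have skew-sparsity at most $p/2$ and satisfy $\|A\|^2\le Mp^2$. Then $\varphi^{-1}(A)=f_0+f_1$, where $f_0$ has $\kappa(A)$ terms and $f_1$ is an integer combination of at most $4Mp$ monomials. This decomposition can be computed in $\sO(p^2)$ operations.
\end{lemma}
\begin{proof}
Let $f_0$ be the sum of the terms $c_ax_a$ with $c_a\notin\Z[\beta]$. For every other $a$, choose $b_a$ minimizing $|F_a(b_a)|$ and put $n_a=F_a-F_a(b_a)$. By Lemma~\ref{lem:lines}, $n_a$ is integer-valued and $c_a=\sum_bn_a(b)\beta^b$. Since $F_a$ has sum zero,
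\[
\sum_bn_a(b)^2=pV_a+pF_a(b_a)^2\le2pV_a .
\]
By Lemma~\ref{lem:energy}, at most $4Mp$ of the integers $n_a(b)$ are nonzero. The complexity bound follows from Lemma~\ref{lem:convert}.
\end{proof}

\begin{theorem}\label{thm:structure}
Let $M\ge1$ and let $A\in\Z^{(p-1)\times(p-1)}$ satisfy $\|A\|^2\le Mp^2$. If the skew-sparsity of $A$ is at most $\tau(p,M)$, then
\[
\kappa(A)<12M+1 .
\]
Consequently, $\varphi^{-1}(A)$ is the sum of a skew polynomial with fewer than $12M+1$ terms and an integer combination of at most $4Mp$ monomials.
\end{theorem}
\begin{proof}
Let $t$ be the skew-sparsity. Since $t\le p/2$, the second claim follows from the first by Lemma~\ref{lem:split}. We may assume that $\kappa(A)>0$. Then $1\le t\le\tau(p,M)$, which forces
\begin{equation}\label{eq:large}
\log p\ge32400M,\qquad t/p\le e^{-32400M}.
\end{equation}

Let $d=\max_a\deg P_a$, so that $1\le d<t$ by Lemma~\ref{lem:poly}. We first bound $d$. By Lemma~\ref{lem:poly}\eqref{it:frac} and \eqref{eq:delta},
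\[
\delta(P_a)=2\,\E_{y,y'}\sin^2\bigl(\pi(F_a(y)-F_a(y'))\bigr)\le4\pi^2V_a .
\]
Lemma~\ref{lem:energy} gives $\sum_aV_a\le2M$, and at least $d+1$ of the $P_a$ have degree $d$. One of them therefore satisfies
\[
\delta(P_a)\le\frac{8\pi^2M}{d+1}<\frac{80M}{d}.
\]
Since $20\sqrt{80}<180$, Proposition~\ref{prop:expsum} with $\Lambda=80M$ shows that $d<640M$.

The degrees are now small enough for Weil's bound. The squared distance from a real number $y$ to $\Z$ has the Fourier expansion
\[
\frac1{12}+\sum_{n\ge1}\frac{(-1)^n\cos(2\pi ny)}{\pi^2n^2},
\]
and it is at most $y^2$. Suppose that $P_a\ne0$, substitute $y=F_a(b)$, and average over $b$. We use Lemma~\ref{lem:weil} for $nP_a$ when $p\nmid n$, and the trivial bound when $p\mid n$. This gives
\[
V_a\ge\frac1{12}-\frac{d-1}{6\sqrt p}-\frac1{6p^2}\ge\frac1{12}\Bigl(1-\frac{2d}{\sqrt p}\Bigr).
\]
Put $\epsilon=t/p+2d/\sqrt p$. By \eqref{eq:large} we have $\epsilon\le e^{-32400M}+1280Me^{-16200M}<1/(24M)$. Summing over the $\kappa(A)$ nonzero polynomials and applying Lemma~\ref{lem:energy} again, we obtain
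\[
\kappa(A)\le\frac{12M}{1-\epsilon}\le12M(1+2\epsilon)<12M+1.\qedhere
\]
\end{proof}

The next example shows that the constant $12$ cannot be lowered. It is modelled on the triangle of Kiss and Somlai \cite{KS}, whose indicator function is a sum of three sawtooth functions.

\begin{example}
Fix an even $k\ge12$, let $p$ be large, and choose distinct $a_1,\dots,a_k\in\F_p^\times$. Choose $\xi_1,\dots,\xi_{k/2}\in\F_p^\times$ with $\sum_j\xi_j(a_{2j-1}^{-1}-a_{2j}^{-1})=0$. Put $\mu_{2j-1}=\xi_j/a_{2j-1}$ and $\mu_{2j}=-\xi_j/a_{2j}$, so that $\sum_i\mu_i=0$. The function $\psi(y)=\{y/p\}-(p-1)/(2p)$ on $\F_p$, where $\{\cdot\}$ is the fractional part, has mean zero and mean square $(1-p^{-2})/12$.

Let $A$ have support $\{a_1,\dots,a_k\}$ and skew coefficients $c_{a_i}=\sum_b\psi(\mu_ib)\beta^b$. Then $\kappa(A)=k$. Since $\psi(y)+\psi(-y)=1/p$ for $y\ne0$, formula \eqref{eq:entries} gives
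\[
A(u,w)=\sum_{i=1}^k\Bigl(\psi\bigl(\mu_i(w-a_iu)\bigr)-\psi(-\mu_ia_iu)\Bigr)=\sum_{i=1}^k\psi\bigl(\mu_i(w-a_iu)\bigr)-\frac k{2p}.
\]
The first expression is an integer because $\sum_i\mu_i=0$. The $k$ summands in the second are bounded and pairwise orthogonal on $\F_p^2$, so $\|A\|^2=(k/12+o(1))p^2$.
\end{example}

The range of skew-sparsities in Theorem~\ref{thm:structure} is also optimal up to a factor $p^{o(1)}$ when $M$ is bounded. This is shown by a classical extremal example for the direction problem \cite{Redei}.

\begin{example}\label{ex:perm}
Let $p\ge5$. Put $\varpi(u)=u$ if $u$ is a square in $\F_p^\times$, and $\varpi(u)=4u$ otherwise. Let $A$ be the permutation matrix with $A(u,\varpi(u))=1$. We have $N_a=N_0$ exactly when $u\mapsto\varpi(u)-au$ permutes $\F_p^\times$, that is, when $(1-a)(4-a)$ is a nonzero square. This holds for $(p-3)/2$ elements $a\in\F_p$, so $A$ has skew-sparsity $(p+3)/2$. The values of $N_a-N_0$ lie in $[-1,(p-1)/2]$, so this function is constant modulo $p$ only if it is constant. Hence $\kappa(A)=(p+3)/2$ as well.
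\end{example}

\subsection{nonnegative matrices}
For nonnegative matrices there is a complete description in a linear range, with no condition on the size of the entries. For permutation matrices it follows from the theorem of R\'edei and Megyesi \cite{Redei}. The reduction modulo a prime above $p$ in our proof is borrowed from proofs of Chebotar\"ev's theorem on roots of unity, such as \cite{Frenkel}.

\begin{theorem}\label{thm:nonneg}
If $A\in\Q^{(p-1)\times(p-1)}$ has nonnegative entries and skew-sparsity $t\le(p-1)/6$, then $A$ is circulant.
\end{theorem}
\begin{proof}
Let $S$ be the support of $A$. For $a\in\F_p\setminus S$ we have $N_a=N_0$, and in particular $\sum_uA(u,au)=N_0(0)=0$. By nonnegativity, $A(u,w)=0$ unless $w/u\in S$. We must show that $A(u,su)$ does not depend on $u\in\F_p^\times$. Equivalently, we must show that
\[
y_s\coloneqq\sum_{u\ne0}A(u,su)\chi(u)
\]
vanishes for every $s\in S$ and every nontrivial character $\chi$ of $\F_p^\times$.

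Fix $\chi$, of order $k\ge2$, and set $\chi(0)=0$. For all $a\in\F_p$,
\begin{equation}\label{eq:mellin}
\sum_bN_a(b)\chi(b)=\sum_{s\in S}\sum_{u\ne0}A(u,su)\chi\bigl((s-a)u\bigr)=\sum_{s\in S}y_s\chi(s-a).
\end{equation}
The left side takes the same value at all $p-t$ points $a\notin S$.

There is an integer $\ell$ coprime to $k$ with $k/6\le\ell\le k/2$. Indeed, take $\ell=1$ if $k=2$, $\ell=(k-1)/2$ if $k$ is odd, $\ell=k/2-1$ if $4\mid k$, and $\ell=k/2-2$ otherwise. Put $j=(p-1)\ell/k$, so that $t\le j<p-t$. Since $r^j$ has order $k$, there is a ring homomorphism $\Z[\chi(r)]\to\F_p$ sending $\chi(r)$ to $r^j$. It sends $\chi(b)$ to $b^j$ for every $b\in\F_p$. The localization of $\Z[\chi(r)]$ at its kernel is a discrete valuation ring with residue field $\F_p$.

Suppose that the $y_s$ are not all zero. After multiplying them by a common factor, we may assume that they lie in this ring and that their residues $\bar y_s$ are not all zero. By \eqref{eq:mellin}, the polynomial $\sum_s\bar y_s(s-z)^j\in\F_p[z]$ takes one value at $p-t>j$ points, so it is constant. Its coefficients give $\sum_s\bar y_ss^i=0$ for $0\le i<j$. Since $|S|=t\le j$, this Vandermonde system forces every $\bar y_s$ to vanish, a contradiction.
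\end{proof}

The matrix in Example~\ref{ex:perm} is Boolean and not circulant, so the bound $(p-1)/6$ is optimal up to a factor $3+o(1)$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{deterministic matrix multiplication via monomials}
The two parts in Lemma~\ref{lem:split} are cheap to multiply for different reasons. The first has few terms. The second consists of few monomials, and the product of two monomials,
\begin{equation}\label{eq:monomial}
(\beta^bx_a)\ast(\beta^{b'}x_{a'})=\beta^{b+ab'}x_{aa'},
\end{equation}
requires no arithmetic in $\Q(\beta)$. This leads to Algorithm~\ref{alg:det}.

\begin{algorithm}[!ht]
\caption{matrix multiplication via monomials}\label{alg:det}
\begin{algorithmic}[1]
\Require $A,B\in\Z^{(p-1)\times(p-1)}$ of skew-sparsity at most $p/2$.
\Ensure the product $AB$.
\State\label{det:1} compute $f=\varphi^{-1}(A)$ and $g=\varphi^{-1}(B)$.
\State\label{det:2} write $f=f_0+f_1$ and $g=g_0+g_1$ as in Lemma~\ref{lem:split}.
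\State\label{det:3} compute $h_0=g_0\ast f+g_1\ast f_0$ term by term over $\Q(\beta)$.
\State\label{det:4} compute $h_1=g_1\ast f_1$ monomial by monomial, using \eqref{eq:monomial}.
\State\label{det:5} return $\varphi(h_0+h_1)$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:det}
If $\|A\|^2,\|B\|^2\le Mp^2$, then Algorithm~\ref{alg:det} computes $AB$ in
\[
\sO\bigl((1+\kappa(A)+\kappa(B)+M^2)p^2\bigr)
\]
operations.
\end{proposition}
\begin{proof}
We have $h_0+h_1=g\ast f$ and $\varphi(g\ast f)=AB$, so the output is correct.

Steps~\ref{det:1}, \ref{det:2} and \ref{det:5} cost $\sO(p^2)$ by Lemmas~\ref{lem:convert} and \ref{lem:split}. Step~\ref{det:3} involves at most $(\kappa(A)+\kappa(B))p$ pairs of terms. Each pair needs one automorphism, which permutes coordinates, and one product and one sum in $\Q(\beta)$. It therefore costs $\sO(p)$. In Step~\ref{det:4} we accumulate the result in a table indexed by the $p(p-1)$ monomials. There are at most $16M^2p^2$ pairs of monomials, and each costs $\bO(1)$.
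\end{proof}

\begin{theorem}\label{thm:det}
Let $M\ge1$. Suppose that $A,B\in\Z^{(p-1)\times(p-1)}$ satisfy $\|A\|^2,\|B\|^2\le Mp^2$ and have skew-sparsity at most $\tau(p,M)$. Then $AB$ can be computed deterministically in $\sO(p^2)$ bit operations, with implied constants independent of $M$.

In particular, for fixed $H$ and $\epsilon>0$, integer matrices with entries in $[-H,H]$ and skew-sparsity at most $p^{1-\epsilon}$ can be multiplied in $\sO(p^2)$ bit operations.
\end{theorem}
\begin{proof}
We may assume that $A\ne0$, so that $M\le\log p$ by \eqref{eq:tau}. By Theorem~\ref{thm:structure} and Proposition~\ref{prop:det}, Algorithm~\ref{alg:det} uses $\sO(p^2)$ operations. The entries of $A$ and $B$ have absolute value at most $p\sqrt M$. Hence all coordinates formed in the five steps have denominator dividing $p^2$ and numerator of $\bO(\log p)$ bits. Carrying out the polynomial products by Kronecker substitution gives the same bound for bit operations.

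For the last claim take $M=\max(1,H^2)$, and note that $p^{1-\epsilon}\le\tau(p,M)$ for all large $p$.
\end{proof}

No bilinear algorithm can exploit small entries in this way. By \eqref{eq:entries}, the matrix of a monomial has entries in $\{0,\pm1\}$, and the matrices with support in a given set are spanned by such matrices. A bilinear algorithm that is correct on the small matrices with given supports is therefore correct on all of them, and for intervals it is subject to the lower bound of \cite{CY}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{randomized matrix multiplication via rounding}
In this section $A$ and $B$ are arbitrary integer matrices, and all assumptions concern $C=AB$. The symbols $\gamma_a$, $\lambda_j$ and $P_a$ refer to $C$. We approximate the numbers $\gamma_a(b)$ by sampling, compute their fractional parts modulo $p$, and recover them by rounding. As in \cite{HYG}, an unknown sparsity parameter is found by doubling, and each candidate product is checked by Freivalds' test \cite{Freivalds}. For a parameter $\mu$, this test costs $\bO(p^2\log(2/\mu))$ operations, always accepts the true product, and accepts a wrong one with probability at most $\mu$.

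\subsection{approximation}
\begin{lemma}\label{lem:sample}
Let $H\ge1$ and $\nu\in(0,1)$, and suppose that the entries of $C$ lie in $[-H,H]$. In $\sO(H^{2\omega-4}p^2\log(2/\nu))$ operations one can compute numbers $\widetilde\gamma_a(b)$ such that, with probability at least $1-\nu/2$,
\begin{equation}\label{eq:approx}
|\widetilde\gamma_a(b)-\gamma_a(b)|<1/2\qquad\text{for all }a,b\in\F_p^\times .
\end{equation}
\end{lemma}
\begin{proof}
Let $m=\lceil72H^2\log(4p^2/\nu)\rceil$. If $m\ge p$, compute $C$ and its coordinates exactly, at cost $\sO(p^\omega)\le\sO(m^{\omega-2}p^2)$. Otherwise choose $u_1,\dots,u_m\in\F_p$ independently and uniformly, and put
\[
\widetilde\gamma_a(b)=\frac1m\sum_{i=1}^m\bigl(C(u_i,au_i+b)-C(u_i,b)-C(u_i,au_i)\bigr).
\]
Each summand lies in $[-3H,3H]$ and has mean $\gamma_a(b)$. By Hoeffding's inequality \cite{Hoeffding}, the error is at least $1/2$ with probability at most $2\exp(-m/(72H^2))\le\nu/(2p^2)$. A union bound gives \eqref{eq:approx}.

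The sampled rows of $C$ are obtained by multiplying at most $m$ rows of $A$ by $B$, which costs $\bO(m^{\omega-2}p^2)$. Let $\widetilde C$ be the matrix whose row $u$ is row $u$ of $C$ multiplied by $(p/m)\cdot\#\{i:u_i=u\}$. By Lemma~\ref{lem:lines}, the $\widetilde\gamma_a(b)$ are the coordinates of the skew coefficients of $\widetilde C$. By Lemma~\ref{lem:convert} they can all be computed in $\sO(p^2)$ operations.
\end{proof}

\subsection{interpolation modulo \texorpdfstring{$p$}{p}}
\begin{lemma}\label{lem:modp}
Given $A$, $B$ and a positive integer $L<p/2$, one can compute polynomials $\widetilde P_a\in\F_p[z]$, for $a\in\F_p^\times$, together with all their values, in $\sO(p^2+L^{\omega-1}p)$ operations. If $\kappa(C)\le L$, then $\widetilde P_a=P_a$ for every $a$.
\end{lemma}
\begin{proof}
Over $\F_p$, let $U=(u^{-i})_{i,u}$ and $W=(w^l)_{w,l}$, where $0\le i,l<2L$ and $u,w\in\F_p^\times$. Each column of $UA$ and each row of $BW$ is part of a discrete Fourier transform of length $p-1$ over $\F_p$. These two matrices therefore cost $\sO(p^2)$ operations. We multiply them by lifting to $\Z$ and reducing the result modulo $p$, at cost $\bO(L^{\omega-1}p)$. This gives the moments
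\[
(UCW)_{i,l}=\sum_{u,w}C(u,w)u^{-i}w^l,\qquad0\le i,l<2L .
\]
By \eqref{eq:powersums}, we then know the power sums of orders $0,\dots,2L-1$ of each $\lambda_j$ with $1\le j<L$.

A vector indexed by $\F_p^\times$ with at most $L$ nonzero entries is determined by these power sums. It can be recovered in $\sO(p)$ operations by sparse interpolation \cite{KL}: find the minimal recurrence, find its roots by evaluating at all points of $\F_p^\times$, and solve a transposed Vandermonde system. We run this procedure for each $j$ and call the result $\widetilde\lambda_j$, taking $\widetilde\lambda_j=0$ if it fails. Put $\widetilde P_a=\sum_{1\le j<L}\widetilde\lambda_j(a)z^j$. Evaluating all these polynomials on $\F_p$ costs $\sO(p^2)$.

If $\kappa(C)\le L$, then by Lemma~\ref{lem:poly} every $\lambda_j$ has at most $L$ nonzero entries, and $\lambda_j=0$ for $j\ge L$. Hence $\widetilde P_a=P_a$.
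\end{proof}

\subsection{Monte Carlo matrix multiplication}
Algorithm~\ref{alg:rand} combines the two lemmas.

\begin{algorithm}[!ht]
\caption{Monte Carlo matrix multiplication via rounding}\label{alg:rand}
\begin{algorithmic}[1]
\Require $A,B\in\Z^{(p-1)\times(p-1)}$, a bound $H\ge1$ on the absolute values of the entries of $AB$, and $\nu\in(0,1)$.
\Ensure the product $AB$.
\State compute the numbers $\widetilde\gamma_a(b)$ by Lemma~\ref{lem:sample}, and set $L=1$.
\While{$L<p/2$}
\State compute the values $\widetilde P_a(b)$ by Lemma~\ref{lem:modp}.
\State\label{rand:round} for all $a,b\in\F_p^\times$, let $\gamma'_a(b)$ be an element of $\widetilde P_a(b)/p+\Z$ nearest to $\widetilde\gamma_a(b)$.
\State compute $D=\varphi\bigl(\sum_{a,b}\gamma'_a(b)\beta^bx_a\bigr)$.
\State if Freivalds' test with $\mu=\nu/(2\log_2p)$ accepts $D$, return $D$; otherwise set $L\coloneqq2L$.
\EndWhile
\State return $AB$, computed by dense matrix multiplication.
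\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:rand}
Let $A,B$ be integer matrices such that $AB$ has skew-sparsity $t$ and entries in $[-H,H]$, where $H\ge1$ is given. With probability at least $1-\nu$, Algorithm~\ref{alg:rand} returns $AB$ within
\[
\sO\Bigl(H^{2\omega-4}p^2\log\frac2\nu+\kappa(AB)^{\omega-1}p\Bigr)
\]
operations, where $\kappa(AB)\le t$. If $1\le t\le\tau(p,H^2)$, this bound is $\sO(p^2\log(2/\nu))$.
\end{theorem}
\begin{proof}
There are at most $\log_2p$ iterations. Hence, with probability at least $1-\nu$, the estimate \eqref{eq:approx} holds and no wrong candidate is accepted. Assume that both events occur, so that the output is correct.

Let $L_0$ be the least power of two that is at least $\max(1,\kappa(AB))$. Suppose that the loop is executed with $L=L_0$. Then $\widetilde P_a=P_a$, so $\gamma_a(b)\in\widetilde P_a(b)/p+\Z$ by Lemma~\ref{lem:poly}\eqref{it:frac}. By \eqref{eq:approx}, Step~\ref{rand:round} gives $\gamma'_a(b)=\gamma_a(b)$. Thus $D=AB$ and the algorithm stops.

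It follows that only iterations with $L\le L_0$ occur. By Lemmas~\ref{lem:convert} and \ref{lem:modp}, they cost $\sO(p^2\log(2/\nu)+L_0^{\omega-1}p)$ in total. The last line is reached only if $L_0\ge p/2$, and then it costs $\bO(p^\omega)=\bO(L_0^{\omega-1}p)$. Adding the cost in Lemma~\ref{lem:sample} gives the first bound.

If $1\le t\le\tau(p,H^2)$, then $H^2\le\log p$, and Theorem~\ref{thm:structure} with $M=H^2$ gives $\kappa(AB)<12H^2+1$. This proves the last claim.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}
For fixed $\epsilon>0$ and large $p$, an integer matrix with bounded entries and skew-sparsity at most $p^{1-\epsilon}$ consists of boundedly many skew terms together with $\bO(p)$ monomials. This gives a deterministic quasi-quadratic algorithm when both factors are of this kind, and a randomized one when the factors are arbitrary integer matrices and the product is of this kind.

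Two questions remain open. Theorem~\ref{thm:structure} says nothing once $M$ exceeds a small multiple of $\log p$, and we do not know whether $\kappa(A)=\bO(M)$ persists for polynomially large $M$ and skew-sparsity $p^{1-\epsilon}$. We also do not know the exact threshold in Theorem~\ref{thm:nonneg}, which lies between $(p-1)/6$ and $(p+3)/2$.

\end{document}
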